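# A Row-by-Row Proof of Nonholonomicity in Blind Source Separation

Claude

*Autonomous unpublished manuscript*

Blind source separation determines a separating matrix $W$ only up to the order and scales of its rows. Amari, Chen, and Cichocki (2000) proposed learning in directions orthogonal to the rescalings, and their main theorem says that the resulting constraints are nonholonomic. This article gives a simpler proof, for real $n\times n$ matrices with $n\ge2$. Each entry of $dW\,W^{-1}$ contains the differential of only one row of $W$. If the entry were integrable, that row alone would determine a column of $W^{-1}$, which is impossible. The same observation shows that no $C^1$ submanifold of dimension $n^2-n$ is everywhere orthogonal to the scaling classes. The proof uses no second derivative, no derivative of the inverse matrix, and no commutator.

## 1 Introduction

In blind source separation, we observe mixtures $x=As$ of $n$ independent signals and seek a matrix $W$ for which $y=Wx$ recovers them. The amplitudes of the sources cannot be identified, so many algorithms fix the amplitudes of the outputs. When a source fades, a row of $W$ must then grow to compensate.

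Amari, Chen, and Cichocki (2000) avoided this by removing the rescaling directions from the natural, or relative, gradient rule (Cardoso & Laheld, 1996; Amari, 1998). Their main theoretical result is that the remaining directions cannot be described by any normalization of $W$. It consists of their theorem 2 and two accompanying assertions. With $dX=dW\,W^{-1}$ and $n\ge 2$, these are:

1. No matrix function $G(W)$ satisfies $dG=dX$.
2. No function $g_i(W)$ satisfies $dg_i=dx_{ii}$.
3. No submanifold of dimension $n^2-n$ is everywhere orthogonal to the scaling classes.

This article proves all three, on arbitrarily small neighborhoods and for submanifolds of class $C^1$. The contradiction comes from two facts: a function with zero derivative on an interval is constant, and $WW^{-1}=I$.

Section 2 reviews the existing arguments, and sections 3 and 4 contain the whole proof. Section 5 is a supplement on the related statement that every matrix can be reached under the constraints. The local stability criterion in the original article is a separate result and is not treated here.

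## 2 Review of Existing Proofs

Let $Gl(n)$ be the set of nonsingular real $n\times n$ matrices. We assume $n\ge2$ throughout, since $dX=d\log|W|$ when $n=1$. The scaling class of $W$ is

$$C_W=\{\Lambda W \mid \Lambda \text{ nonsingular and diagonal}\}. \tag{2.1}$$

A direction $dW$ at $W$ is represented by $dX=[dx_{ij}]=dW\,W^{-1}$, and orthogonality refers to the inner product

$$\langle U,V\rangle_W=\operatorname{tr}\left\{UW^{-1}(VW^{-1})^T\right\}. \tag{2.2}$$

The learning rule has the form $W\mapsto(I+N)W$, where $N$ has zero diagonal. Its infinitesimal form is the system of constraints

$$dx_{ii}=0,\qquad i=1,\dots,n. \tag{2.3}$$

Two kinds of argument are available for the nonholonomicity.

The first is that of Amari et al. (2000). They assume $dG=dX$, differentiate again in a direction $\delta W$, and compute the derivative of $W^{-1}$ to obtain

$$\delta\,dG=-dW\,W^{-1}\,\delta W\,W^{-1}. \tag{2.4}$$

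Second derivatives are symmetric and matrix products are not, which proves assertion 1. Assertion 2 is said to follow in the same way, and assertion 3 is inferred from it. That last step needs a further argument, because a form that is not a differential can still vanish on hypersurfaces (see section 6).

The second is the textbook argument by Lie brackets or, dually, by the Maurer–Cartan equation (see Frankel, 1997, for these tools). Let $E_{ij}$ denote the matrix units. The vector fields $E_{12}W$ and $E_{21}W$ satisfy equation 2.3. Their bracket is, up to sign, $(E_{11}-E_{22})W$, which does not. One then applies the necessary part of the Frobenius theorem: the bracket of fields tangent to a submanifold is again tangent to it. Akuzawa and Murata (2000, section 6.1) note the counterpart in the group: when $e^z=e^xe^y$, zero diagonals of $x$ and $y$ need not give a zero diagonal of $z$.

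Both arguments compute a second-order quantity and then invoke a theorem that restricts it. Neither step is needed.

## 3 Dependence on a Single Row

Let $w_1,\dots,w_n$ be the rows of $W$, and let $v_1,\dots,v_n$ be the columns of $W^{-1}$. By definition,

$$dx_{ij}=dw_i\,v_j \tag{3.1}$$

and

$$w_k\,v_j=\delta_{kj}. \tag{3.2}$$

Only row $i$ is differentiated in equation 3.1, whereas equation 3.2 ties $v_j$ to every row. We exploit this through a familiar fact of calculus. A box means a product of open intervals.

**Lemma.** *Let $h(u,z)$ be differentiable on a box, where $u$ and $z$ are two groups of coordinates. If $dh=\sum_k c_k\,du_k$, then the coefficients $c_k$ do not depend on $z$.*

**Proof.** The partial derivatives of $h$ with respect to $z$ vanish, so $h$ is a function of $u$ alone. Hence so is $c_k=\partial h/\partial u_k$. ∎

## 4 Orthogonality and Nonholonomicity

We first recall why equation 2.3 expresses orthogonality. Both the statement and the argument are due to Amari et al. (2000).

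**Theorem 1.** *The directions orthogonal to $C_W$ at $W$ are exactly those that satisfy equation 2.3.*

**Proof.** The tangent vectors of $C_W$ at $W$ are $DW$ with $D=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ arbitrary, and $\langle dW,DW\rangle_W=\sum_i\lambda_i\,dx_{ii}$. ∎

We now prove the main theorem.

**Theorem 2.** *Let $n\ge2$.*

*(a) No entry $dx_{ij}$ is the differential of a function on a nonempty open subset of $Gl(n)$. In particular, neither $dG=dX$ nor $dg_i=dx_{ii}$ has a solution, even locally.*

*(b) No nonempty $C^1$ submanifold of $Gl(n)$ of dimension $n^2-n$ is orthogonal to $C_W$ at each of its points $W$.*

**Proof of (a).** Suppose that $dg=dw_i\,v_j$ on a box. By the lemma, $v_j$ depends only on $w_i$. Choose $k\ne i$ and add $\varepsilon v_j^T$ to the row $w_k$, with $\varepsilon\neq0$ small. Since $v_j$ stays the same, $w_kv_j$ changes by $\varepsilon\|v_j\|^2\ne0$, contradicting equation 3.2. ∎

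**Proof of (b).** Suppose that $Q$ is such a submanifold, so that equation 2.3 holds on $Q$. Right multiplication by a fixed nonsingular matrix preserves $dX$, so we may assume $I\in Q$. At $I$ we have $dX=dW$, so by dimension the tangent space of $Q$ consists of all matrices with zero diagonal. Near $I$, the off-diagonal entries are therefore coordinates on $Q$, and we let them range over a small box.

Let $c=(1,c_2,\dots,c_n)^T$ be $v_1$ divided by its first entry, which is nonzero near $I$. On $Q$, the constraint $dx_{11}=0$ reads

$$dw_{11}=-c_2\,dw_{12}-\dots-c_n\,dw_{1n}. \tag{4.1}$$

By the lemma, $c$ does not depend on the coordinate $w_{21}$. Start at $I$ and move in $Q$ by changing only this coordinate, to a small $\varepsilon\ne0$. Then $c$ is still $(1,0,\dots,0)^T$, so $w_2c=\varepsilon$. But equation 3.2 gives $w_2c=0$. ∎

**Remark 1.** For assertion 1 alone, which is theorem 2 of Amari et al. (2000) as formally stated, the argument takes two sentences. If $dG=dW\,W^{-1}$ on a box, then the first row of $G$ is a function of $w_1$ alone, and so is its derivative, $W^{-1}$. Thus the first row of $W$ determines $W$, which is absurd for $n\ge2$.

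**Remark 2.** The lemma is not new. It is the elementary reason why $z\,du$ is not a differential, a case of the mixed-partials test that can be settled without differentiating twice. The contribution here is to notice that $dX$ and the constraints already have this shape when the variables are grouped by rows. I know of no earlier proof of the theorem along these lines.

## 5 Reachability Analysis

Amari et al. (2000) also state that the constraints allow every point of $Gl(n)$ to be reached. This is true for discrete steps of unrestricted size, but continuous trajectories preserve the determinant. The following statement concerns the motions that the constraints permit, and not convergence for particular data.

Its ingredients are classical. For related uses in joint diagonalization, see Afsari and Krishnaprasad (2004) on determinant-preserving flows and Afsari (2006) on triangular row operations.

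**Theorem 3.** *Let $n\ge2$ and $W_0,W_1\in Gl(n)$.*

*(a) A piecewise $C^1$ curve in $Gl(n)$ satisfying equation 2.3 joins $W_0$ to $W_1$ if and only if $\det W_0=\det W_1$.*

*(b) Whatever the determinants, $W_1$ is reached from $W_0$ within $Gl(n)$ by finitely many steps $W\mapsto(I+N)W$, where each $N$ has zero diagonal and unrestricted size.*

**Proof.** Necessity in (a) follows from $d\log|\det W|=\operatorname{tr}dX=0$. For $i\ne j$, the curve $(I+tE_{ij})W$ has $dX=E_{ij}\,dt$, because $E_{ij}^2=0$. Adding a multiple of one row to another is therefore permitted, both as a curve and as a step.

When the determinants agree, such additions reduce $W_0W_1^{-1}$ to $I$, as follows. Make entry $(2,1)$ nonzero by adding a row if necessary. Use row 2 to make entry $(1,1)$ equal to 1, clear the rest of column 1, and repeat on the remaining block. The last pivot is 1 because the determinant is 1. Finally, clear the entries above the diagonal. The same additions carry $W_0$ to $W_1$, which proves (a).

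For (b), put $r=\det W_1/\det W_0$ and first take the step $N=E_{12}+(1-r)E_{21}$. Since $\det(I+N)=r$, the determinants now agree, and row additions finish the task. ∎

## 6 An Illustrative Example

For two sources, the first row of $dX$ is

$$dx_{11}=\frac{w_{22}\,dw_{11}-w_{21}\,dw_{12}}{\det W},\qquad dx_{12}=\frac{w_{11}\,dw_{12}-w_{12}\,dw_{11}}{\det W}. \tag{6.1}$$

In both forms, the second row of $W$ affects the coefficients but is never differentiated. Hence neither form is a differential.

They behave differently as constraints. In $dx_{12}=0$, the second row cancels, and the equation holds on the hypersurfaces $w_{12}/w_{11}=\text{const}$. This is why part (b) of theorem 2 needs its own proof.

In $dx_{11}=0$, the second row survives. A surface through $I$ with coordinates $(w_{12},w_{21})$ would have to satisfy

$$dw_{11}=\frac{w_{21}}{w_{22}}\,dw_{12}. \tag{6.2}$$

The lemma makes the slope $w_{21}/w_{22}$ independent of $w_{21}$, yet this slope vanishes exactly when $w_{21}$ does.

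## 7 Conclusion

For $n\ge2$, integrability of the orthogonal learning constraints would make the direction of a column of $W^{-1}$ depend on one row of $W$, although that column must stay perpendicular to all the other rows. This single observation excludes the matrix function $G$, the constraint functions $g_i$, and orthogonal $C^1$ submanifolds of dimension $n^2-n$, using first derivatives only.

## References

Afsari, B. (2006). Simple LU and QR based non-orthogonal matrix joint diagonalization. In *Independent Component Analysis and Blind Signal Separation* (Lecture Notes in Computer Science 3889). Berlin: Springer.

Afsari, B., & Krishnaprasad, P. S. (2004). Some gradient based joint diagonalization methods for ICA. In *Independent Component Analysis and Blind Signal Separation* (Lecture Notes in Computer Science 3195). Berlin: Springer.

Akuzawa, T., & Murata, N. (2000). Multiplicative nonholonomic/Newton-like algorithm. arXiv:cs/0002006.

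Amari, S. (1998). Natural gradient works efficiently in learning. *Neural Computation, 10*, 251–276.

Amari, S., Chen, T.-P., & Cichocki, A. (2000). Nonholonomic orthogonal learning algorithms for blind source separation. *Neural Computation, 12*, 1463–1484.

Cardoso, J.-F., & Laheld, B. (1996). Equivariant adaptive source separation. *IEEE Transactions on Signal Processing, 44*, 3017–3030.

Frankel, T. (1997). *The geometry of physics: An introduction.* Cambridge: Cambridge University Press.
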